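\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Rk}{\mathfrak R}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\re}{Re}

\title{\bf Necessary and Sufficient Conditions for the Prediction Rates of SIMPLS
in Function-on-Function Regression with a Gaussian Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial least squares uses the response to build its basis, so it is often expected to succeed where principal components represent the coefficient function poorly. We examine this expectation for the SIMPLS algorithm, with fully observed curves and predictor eigenvalues of order $i^{-a}$, $a>1$. For a Gaussian predictor and independent, nonzero errors with four moments, we determine, for every $\gamma\in(0,1)$, exactly which square integrable coefficient functions the best SIMPLS iterate predicts at the rate $n^{-\gamma}$. Under a doubling condition on the approximation error, we determine the risk at the individual coefficient function up to constants. It is the best trade-off between the bias from keeping $m_j$ principal components in the $j$th response direction and the price $(\sum_jm_j^a)^{1/a}/n$. The upper bounds need only moment conditions and are attained by a data-driven stopping rule. In the Gaussian setting, it follows that every such rate attained by SIMPLS is also attained by principal component regression at the same coefficient function, while the converse fails. We also find the sharp response smoothness at which SIMPLS achieves the scalar-response rate on tensor product spaces aligned with the predictor. The proofs rest on a representation of SIMPLS as a vector-valued vibrating string, which obeys a maximum principle in any response dimension.
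\end{abstract}

\section{Introduction}

A regression between two curves has to be regularized, and the choice of regularization decides which relationships can be learned. Sun, Du, Wang and Ma (2018) advocated a roughness penalty on a tensor product reproducing kernel Hilbert space. One of their reasons was that the leading eigenfunctions used in functional principal component analysis (FPCA) may be a poor basis for the coefficient function. They closed with a puzzle. Partial least squares (PLS) looks at the response when it selects its basis, and so ought to avoid this drawback. Yet their experiments with a functional-response version of PLS were disappointing, and they called for further study.

Two of their simulation scenarios make the question concrete. We extend their series to infinitely many terms and take Gaussian scores. The predictor then has eigenvalues $i^{-2}$ and eigenfunctions $\phi_1=1$ and $\phi_i(s)=\sqrt2\cos\{(i-1)\pi s\}$, $i\ge2$.

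\begin{exam}\label{ex:one}
\textbf{A smooth surface.} Let $\beta(t,s)=e^{-(t+s)}$. This function is analytic, but its cosine coefficients decay slowly. FPCA predicts at the rate $n^{-5/6}$. Can PLS find a better basis?
\end{exam}

\begin{exam}\label{ex:two}
\textbf{A diagonal surface.} Let $\beta(t,s)=4\sum_i(-1)^{i+1}i^{-2}\phi_i(t)\phi_i(s)$. FPCA again achieves $n^{-5/6}$, but now each predictor component drives its own response component. Does PLS keep up?
\end{exam}

The model is
\begin{equation}\label{model}
Y_i(t)=\int_{I_x}\beta(t,s)X_i(s)\,ds+\epsilon_i(t),\qquad t\in I_y,\quad i=1,\dots,n,
\end{equation}
where the pairs $(X_i,Y_i)$ are independent copies of a centered pair of fully observed, square integrable curves, and $\beta\in L_2(I_y\times I_x)$. A scalar or vector response is the special case in which $Y$ lies in a fixed finite dimensional space.

The main competitors of PLS in this model are well understood. Rates for FPCA are given by Crambes and Mas (2013) and Imaizumi and Kato (2018). The penalty theory of Yuan and Cai (2010) was carried to functional responses by Lian (2015) and Sun et al.\ (2018), and to discretely observed curves by Yan and Yao (2026).

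Functional PLS goes back to Preda and Saporta (2005). With a scalar response it is a conjugate gradient method. Delaigle and Hall (2012) established consistency and rates in that case. Optimal or nearly optimal rates for early stopped conjugate gradient methods were obtained by Blanchard and Kr\"amer (2016), Babii, Carrasco and Tsafack (2024), and Hucker and Rei\ss{} (2025), building on Nemirovskii (1986). The accompanying lower bounds are minimax bounds. They leave open whether PLS is much better than FPCA at particular coefficient functions, which is the usual reason for preferring it.

With several responses there are inequivalent PLS algorithms, chiefly NIPALS and the SIMPLS algorithm of de Jong (1993). Beyaztas and Shang (2020) implemented both for model \eqref{model}. Their iterates are no longer obtained by applying a scalar polynomial in the covariance operator to the cross-covariance, so the orthogonal polynomial arguments of the scalar theory do not apply. Zhou (2021) introduced a different algorithm that restores the polynomial structure, and proved its consistency.

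In this paper we study SIMPLS itself, which reduces to ordinary PLS for a scalar response. Throughout, the predictor eigenvalues are of order $i^{-a}$. Our lower bounds assume in addition a Gaussian predictor and independent, nonzero errors with four moments. Under these assumptions we obtain the following.
\begin{enumerate}
\item[(i)] For each $\gamma\in(0,1)$, we give a condition on $\beta$ that is necessary and sufficient for the best iterate to have risk $O_P(n^{-\gamma})$. In the language of Kerkyacharian and Picard (2002), this identifies the maxisets of SIMPLS.
\item[(ii)] When the approximation error of $\beta$ satisfies a doubling condition, we determine the risk at $\beta$ up to constants.
\item[(iii)] Every rate in (i) that SIMPLS attains at $\beta$ is attained there by FPCA. The risk of SIMPLS has exact order $n^{-5/6}$ in Example~\ref{ex:one} and $n^{-10/13}$ in Example~\ref{ex:two}, so both questions have a negative answer.
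\item[(iv)] On tensor product spaces aligned with the predictor, we find a sharp threshold between smoothness in $t$ and smoothness in $s$.
\end{enumerate}
We know of no earlier converse of type (i), even for a scalar response. Our results do not cover NIPALS with more than one response.

Section~\ref{sec:meth} describes the method and its representation. Section~\ref{sec:risk} states the risk bounds, Section~\ref{sec:ex} applies them, and Section~\ref{sec:conc} concludes. All proofs are in the Supplementary Material.

\section{Partial Least Squares Method}\label{sec:meth}

We write $|\cdot|$ for the norm of a vector or a function, $\|\cdot\|$ for the Hilbert--Schmidt norm, and $\|\cdot\|_{\op}$ for the operator norm. Identify $\beta$ with the operator $B:L_2(I_y)\to L_2(I_x)$ given by $(Bc)(s)=\int\beta(t,s)c(t)\,dt$. Define operators into $\mathbb R^n$ by
\[
(Aw)_i=n^{-1/2}\ip{X_i}{w},\qquad (yc)_i=n^{-1/2}\ip{Y_i}{c},\qquad (\eps c)_i=n^{-1/2}\ip{\epsilon_i}{c}.
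\]
Then $y=AB+\eps$. Put $\hat C=A^*A$ and $S=AA^*$.

SIMPLS selects weight functions one at a time. The $j$th weight $w_j$ attains
\[
\sigma_j=\max\big\{|y^*Aw|:\ |w|=1,\ \ip{Aw}{Aw_i}=0\text{ for }i<j\big\},
\]
with ties broken in any measurable way. Thus $\sigma_1\ge\sigma_2\ge\cdots$. The algorithm ends at the first $\bar k$ with $\sigma_{\bar k+1}=0$, and $\bar k\le n$.

Let $W_k=\mathrm{span}(w_1,\dots,w_k)$ and $V_k=AW_k$, and let $P_k$ be the orthogonal projection onto $V_k$. The estimator $\hat\beta_k$ is the least squares fit on the first $k$ scores. Its operator $\hat B_k$ has range in $W_k$ and satisfies $A\hat B_k=P_ky$.

\subsection{The Representation Theorem}

The normalized scores $q_j=Aw_j/|Aw_j|$ are orthonormal. Let $y_j=y^*q_j\in L_2(I_y)$ be the response loadings. Let $\Gamma_k$ be the operator on $V_k$ whose matrix in the basis $(q_j)$ is
\begin{equation}\label{Gamma}
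(\Gamma_k)_{ij}=\ip{y_i}{y_j}\min(\sigma_i^{-2},\sigma_j^{-2}).
\end{equation}
Finally, let $H_z=S(S+z)^{-1}$ be the hat matrix of ridge regression. We allow complex $z$ and complexify the spaces accordingly.

\begin{theorem}\label{th:rep}
For every data set, every $0\le k\le\bar k$ and every $z$ with $\re z>0$, the following hold.
\begin{enumerate}
\item[(i)] $|w|^2=\ip{Aw}{\Gamma_kAw}$ for $w\in W_k$. The space $V_{\bar k}$ is invariant under $S$, the inverse of $S$ on it is $\Gamma_{\bar k}$, and $S(I-P_{\bar k})y=0$.
\item[(ii)] $\|(I-P_k)H_zy\|_{\op}^2\le\sigma_{k+1}^2/(2\re z)$.
\item[(iii)] There are operators $U_k(z)$, continuous in $z$ and with $\|U_k(z)\|_{\op}\le2$, such that
\[
(I+z\Gamma_k)^{-1}P_ky-H_zP_ky=H_z(I-P_k)y\,U_k(z).
\]
\end{enumerate}
\end{theorem}

The matrix \eqref{Gamma} is the Green matrix of a string whose displacement takes values in $L_2(I_y)$ and which carries the rank one mass $y_j\otimes y_j$ at position $\sigma_j^{-2}$. For a scalar response this is the classical connection among conjugate gradients, Stieltjes continued fractions and strings; see Kac and Krein (1974) and Liesen and Strako\v s (2013). Parts (ii) and (iii) follow from the convexity of the squared displacement, and their constants do not involve the response dimension. Part (ii) shows that the SIMPLS scores nearly reproduce ridge fits, and yields our upper bounds. Part (iii) limits what else the scores can reproduce, and yields our lower bounds.

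\subsection{Estimation Algorithm}

For a threshold $\sigma>0$, let $k(\sigma)=\#\{j:\sigma_j>\sigma\}$. Run SIMPLS on the first $\lceil n/2\rceil$ pairs, and form the candidates $\hat\beta_{k(\sigma)}$ for $\sigma=2^l$ with integer $|l|\le\log^2n$. Let $\tilde\beta$ be the candidate with the smallest sum of integrated squared prediction errors on the remaining pairs. This rule uses no knowledge of the eigenvalues, the smoothness or the error level.

\section{Mean Prediction Risk}\label{sec:risk}

Let $C$ be the covariance operator of $X$, with decreasing positive eigenvalues $\tau_i$ and eigenfunctions $\phi_i$. The excess risk of an estimator at an independent new observation is
\[
\Rk(\hat\beta)=\|C^{1/2}(\hat B-B)\|^2 .
\]
Write $\Rk_n^*=\min_{0\le k\le\bar k}\Rk(\hat\beta_k)$. A lower bound for $\Rk_n^*$ applies to every rule for choosing $k$, including rules that know $\beta$. We use two sets of conditions.

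\begin{enumerate}
\item[(A)] $\tau_i\asymp i^{-a}$ for some $a>1$. For some $\kappa$ and all $w$, $\E\ip Xw^4\le\kappa(\E\ip Xw^2)^2$. Also $\E(\epsilon\mid X)=0$, and $\E(|\epsilon|^2\mid X)$ is bounded.
\item[(B)] $X$ is Gaussian, $\epsilon$ is independent of $X$, and $0<\E|\epsilon|^4<\infty$.
\end{enumerate}
Neither condition restricts the shape of the error covariance.

Take an orthonormal basis $\psi=(\psi_j)$ of $L_2(I_y)$ and nonnegative integers $m=(m_j)$. We think of $m_j$ as the number of principal components of $X$ kept for the response direction $\psi_j$. Define
\begin{align}
e_\beta(M)&=\inf_{\psi,m}\Big\{\sum_j\sum_{i>m_j}\tau_i\ip{\phi_i}{B\psi_j}^2:\ \Big(\sum_jm_j^a\Big)^{1/a}\le M\Big\},\label{edef}\\
\rho_n(\beta)&=\inf_{M>0}\{e_\beta(M)+M/n\}.\nonumber
\end{align}
The function $e_\beta$ is nonincreasing and tends to zero. The first two theorems together give a necessary and sufficient condition for each rate.

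\begin{theorem}\label{th:upper}
Assume (A), and let $\alpha,b>0$. Then $\Rk_n^*$ and $\Rk(\tilde\beta)$ are $O_P(n^{-\alpha/(\alpha+1)})$, uniformly over all $\beta$ with $\|B\|\le b$ and $\sup_{M>0}M^\alpha e_\beta(M)\le b$.
\end{theorem}

\begin{theorem}\label{th:lower}
Assume (A) and (B), and fix any $\beta\in L_2(I_y\times I_x)$ and any $\alpha>0$. If $\Rk_n^*=O_P(n^{-\alpha/(\alpha+1)})$, then $\sup_{M>0}M^\alpha e_\beta(M)<\infty$.
\end{theorem}

When $e_\beta$ has no abrupt drops, the risk itself can be determined. Write $\xi_n\asymp_P\rho_n$ if $\xi_n/\rho_n$ and $\rho_n/\xi_n$ are both $O_P(1)$.

\begin{theorem}\label{th:exact}
Assume (A) and (B). Fix $\beta\in L_2(I_y\times I_x)$ such that $e_\beta(2M)\ge c\,e_\beta(M)>0$ for some $c>0$ and all $M>0$. Then
\[
\Rk_n^*\asymp_P\rho_n(\beta)\qquad\text{and}\qquad\Rk(\tilde\beta)\asymp_P\rho_n(\beta).
\]
\end{theorem}

FPCA regression with $\max_jm_j$ components has no more bias than the truncation in \eqref{edef}, and its variance is of order $\max_jm_j/n$. SIMPLS pays the $\ell_a$ norm of $m$ where FPCA pays the $\ell_\infty$ norm. This gives the following comparison, in which $f_\beta(m)=\sum_{i>m}\tau_i|B^*\phi_i|^2$.

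\begin{corollary}\label{cor:fpca}
Assume (A) and (B). If $\Rk_n^*=O_P(n^{-\alpha/(\alpha+1)})$ at $\beta$, then $f_\beta(m)=O(m^{-\alpha})$. In that case, regression on the sample principal components with eigenvalues above $n^{-a/(\alpha+1)}$ also has risk $O_P(n^{-\alpha/(\alpha+1)})$ at $\beta$. If $B$ has finite rank, then $f_\beta(m)=O(m^{-\alpha})$ is also sufficient for SIMPLS to attain this rate.
\end{corollary}

\section{Examples}\label{sec:ex}

\subsection{Tensor Product Spaces}

Fix an orthonormal basis $(\psi_j)$ of $L_2(I_y)$ and $u,v\ge0$, and let
\[
\mathcal H_{u,v}=\Big\{\beta=\sum_{i,j}b_{ij}\psi_j(t)\phi_i(s):\ \sum_{i,j}i^{2u}j^{2v}b_{ij}^2<\infty\Big\}.
\]
This is the tensor product space of two kernels with eigenvalues $j^{-2v}$ and $i^{-2u}$, the second kernel being aligned with $C$. Put $\alpha=a+2u$. Then $n^{-\alpha/(\alpha+1)}$ is the minimax rate of the corresponding scalar-response problem (Yuan and Cai, 2010).

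\begin{corollary}\label{cor:tensor}
Assume (A) and (B). Then $\Rk_n^*=O_P(n^{-\alpha/(\alpha+1)})$ for every $\beta\in\mathcal H_{u,v}$ if and only if
\[
v>\frac12+\frac ua .
\]
If $v<1/2+u/a$, the largest $\gamma$ such that $\Rk_n^*=O_P(n^{-\gamma})$ for every $\beta\in\mathcal H_{u,v}$ is
\[
\gamma=\frac{a+2u+2v}{a+2u+2v+1+1/a}.
\]
In both cases $\tilde\beta$ attains the stated rate uniformly on balls of $\mathcal H_{u,v}$.
\end{corollary}

For instance, $a=2$ and the cubic spline orders $u=v=2$ lie above the threshold. There $\tilde\beta$ attains $n^{-6/7}$ without using either kernel.

\subsection{The Two Motivating Examples}

Suppose that the errors satisfy (A) and (B). In Example~\ref{ex:one}, $B$ has rank one, and
\[
\int_0^1e^{-s}\cos(k\pi s)\,ds=\frac{1-(-1)^ke^{-1}}{1+k^2\pi^2}.
\]
Hence $e_\beta(M)=f_\beta(\lfloor M\rfloor)\asymp M^{-5}$ for $M\ge1$, and Theorem~\ref{th:exact} gives $\Rk_n^*\asymp_Pn^{-5/6}$. SIMPLS is held back by the slow cosine expansion, although $\beta$ is analytic.

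In Example~\ref{ex:two} we still have $f_\beta(m)\asymp m^{-5}$. Capturing $N$ diagonal terms, however, costs $\sum_jm_j^2\asymp N^3$. Section~\ref{sup:last} verifies that $e_\beta(M)\asymp M^{-10/3}$ for $M\ge1$. Hence $\Rk_n^*\asymp_Pn^{-10/13}$, whereas FPCA attains $n^{-5/6}$.

\section{Conclusion}\label{sec:conc}

For Gaussian predictors with polynomially decaying eigenvalues, and errors as in (B), the single function $e_\beta$ decides which rates $n^{-\gamma}$, $0<\gamma<1$, SIMPLS achieves at $\beta$. SIMPLS adapts to the best basis for the response. On the predictor side it remains tied to the principal components, despite its use of the response. This gives a theoretical reason for experiences such as the one reported by Sun et al.\ (2018). The comparison concerns rates, and leaves room for PLS to have smaller constants or to need fewer components than FPCA.

The maximum principle uses the fact that the positions $\sigma_j^{-2}$ in \eqref{Gamma} are scalars. For NIPALS with several responses they are replaced by operators, and our argument does not apply. Finding the analogue of $e_\beta$ for that algorithm remains open, as does the extension to sparsely observed curves.

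\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material: Proofs}

Put $D_k=A(\hat B_k-B)$ and $\Theta_k=\tr\Gamma_k=\sum_{j\le k}|y_j|^2/\sigma_j^2$. We repeatedly use
\begin{equation}\label{basic}
P_ky=AB+D_k,\qquad (I-P_k)y=\eps-D_k,\qquad \|D_k\|^2=\|(I-P_k)AB\|^2+\|P_k\eps\|^2 .
\end{equation}

\section{Proof of Theorem \ref{th:rep} and Its Consequences}

\emph{Part (i).} Let $Z_j$ be $A^*y$ followed by the orthogonal projection onto $(\hat CW_j)^\perp$. Then $w_j$ is a leading left singular vector of $Z_{j-1}$. So there is a unit vector $c_j$ with $Z_{j-1}c_j=\sigma_jw_j$ and $y^*Aw_j=\sigma_jc_j$. In particular,
\[
w_j\in\Ran(A^*y)+\hat CW_{j-1}\subset\Ran A^*,\qquad y_j=\sigma_jc_j/|Aw_j|.
\]
For $i\le j$ we have $w_j\perp\hat CW_{i-1}$, and therefore
\[
\sigma_i\ip{w_i}{w_j}=\ip{A^*yc_i}{w_j}=\sigma_j\ip{c_i}{c_j}.
\]
Thus the vectors $w_j/|Aw_j|$ have Gram matrix \eqref{Gamma}, which is the first assertion.

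Since $Z_{\bar k}=0$, we have $\Ran(A^*y)\subset\hat CW_{\bar k}$. This gives $A^*(I-P_{\bar k})y=0$. It also gives $W_{\bar k}\subset\hat CW_{\bar k}$, with equality by dimension, so $SV_{\bar k}=V_{\bar k}$. For $w\in W_{\bar k}\subset\Ran A^*$ we have $|w|^2=\ip{Aw}{S^{-1}Aw}$, which identifies the inverse.

\emph{A maximum principle.} Let $x_j=\sigma_j^{-2}$ and fix $c$. Write $v=(I+z\Gamma_k)^{-1}P_kyc=\sum_{j\le k}v_jq_j$, and define
\[
u(x)=c-z\sum_{j\le k}\min(x,x_j)v_jy_j,\qquad x\ge0 .
\]
With inner products linear in the first argument, the equation for $v$ says that $\ip{u(x_j)}{y_j}=v_j$. The function $u$ is continuous and piecewise linear, and $u''=z\sum_jv_jy_j\delta_{x_j}$. Hence $g=|u|^2$ satisfies
\[
g''=2|u'|^2+2\re z\sum_{j\le k}|v_j|^2\delta_{x_j}\ge0 .
\]
Being convex and eventually constant, $g$ is nonincreasing. Since $g\ge0$, convexity also gives $-g'(x-)\le g(0)/x$. Consequently
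\begin{equation}\label{maxp}
|u(\infty)|\le|c|,\qquad 2\re z\sum_{j:\,x_j\ge x}|v_j|^2\le|c|^2/x .
\end{equation}

\emph{Parts (ii) and (iii).} Apply \eqref{maxp} with $\bar k$ in place of $k$, so that $v=H_zyc$, and take $x=x_{k+1}$. This proves (ii); the case $k=\bar k$ is immediate from (i).

For (iii), put $U_k(z)c=c-u(\infty)$, which has norm at most $2|c|$. For $j>k$, the $j$th coordinate of $z\Gamma_{\bar k}v$ is $\ip{c-u(\infty)}{y_j}$. Hence
\[
(I+z\Gamma_{\bar k})v=P_kyc+(P_{\bar k}-P_k)y\,U_k(z)c .
\]
Apply $H_z$ and use (i). \qed

\medskip
We record four consequences. For $\lambda>0$, put $R_\lambda=I-H_\lambda$, and put $R_{\lambda,k}=I-(I+\lambda\Gamma_k)^{-1}$ on $V_k$. For $\xi\ge0$ and an integer $r\ge1$, Cauchy's formula gives
\[
1-\Big(\frac\lambda{\xi+\lambda}\Big)^r=\sum_{l<r}\frac{(-\lambda)^l}{l!}\,\partial_z^l\frac{\xi}{\xi+z}\Big|_{z=\lambda}=\int\frac{\xi}{\xi+z}\,d\mu_\lambda(z).
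\]
Here $\mu_\lambda$ is a complex measure on the circle $|z-\lambda|=\lambda/2$, independent of $\xi$, with total variation at most $2^r$. On this circle, $|H_z|\le2H_\lambda$ and $|I-H_z|\le3R_\lambda$ as functions of $S$. Integrating (ii) and (iii) yields
\begin{gather}
\|(I-P_k)(I-R_\lambda^r)y\|_{\op}\le2^r\sigma_{k+1}\lambda^{-1/2},\label{J}\\
R_\lambda^rP_ky=R_{\lambda,k}^rP_ky+\int H_z(\eps-D_k)U_k(z)\,d\mu_\lambda(z).\label{Bern}
\end{gather}

Next, let $Q$ project onto a subspace of $V_k$ on which $\ip v{\Gamma_kv}\le\theta|v|^2$. Then
\begin{equation}\label{Ritz}
Q\le(1+\lambda\theta)H_\lambda .
\end{equation}
Indeed, for a unit vector $v=Aw$ in this subspace, part (i) gives
\[
|\ip vx|\le|(\hat C+\lambda)^{1/2}w|\,|(\hat C+\lambda)^{-1/2}A^*x|\le(1+\lambda\theta)^{1/2}|H_\lambda^{1/2}x| .
\]

Finally, let $\psi$ be a unit vector, let $k=k(\sigma)$, and put
\begin{equation}\label{test}
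\eta=(I-P_k)y\psi+\sum_{j\le k}\frac{\sigma^2}{\sigma_j^2}\ip{y_j}{\psi}q_j .\qquad\text{Then }|A^*\eta|\le\sigma .
\end{equation}
To see this, let $v=\sum_jv_jq_j\in V_{\bar k}$ and $h(x)=\sum_{j:\,x_j>x}v_jy_j$. We have $\ip v{\Gamma_{\bar k}v}=\int_0^\infty|h|^2$, so
\[
\ip v\eta=\sigma^2\int_0^{\sigma^{-2}}\ip{h(x)}\psi\,dx\le\sigma\ip v{\Gamma_{\bar k}v}^{1/2}.
\]
Now take $v=S\eta$.

\section{Truncation Schemes}

Rescale $X$ so that $\tau_1\le1$. This only shifts the grid of thresholds, and we use only its range and the ratio of consecutive points.

Fix $\alpha>0$, put $\nu=\alpha/a$, and fix an integer $r>\nu$. From now on an integer subscript $l$ on $H$, $R$ or $\mu$ stands for $\lambda=2^{-l}$. We write $R_l(C)=2^{-l}(C+2^{-l})^{-1}$, and similarly for $\hat C$, so that $AR_l(\hat C)=R_lA$.

A \emph{scheme} is a chain $G_0\supset G_1\supset\cdots$ of subspaces of $L_2(I_y)$ with finite \emph{cost} $\sum_l2^l\dim G_l$. Let $\Pi_l$ project onto $G_l^\perp$, and put $\Pi_{-1}=0$ and $\Delta_l=\Pi_l-\Pi_{l-1}$. The population and sample errors of the scheme are
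\[
\cE_r=\sum_{l\ge0}\|C^{1/2}R_l(C)^rB\Delta_l\|^2,\qquad
\hat\cE_r=\sum_{l\ge0}\|R_l^rAB\Delta_l\|^2 .
\]
We say that $\mathbf H(\Theta,E_0)$ holds if, for every $0<\Theta'\le\Theta$, some scheme of cost at most $\Theta'$ has $\cE_r\le E_0(\Theta/\Theta')^\nu$.

\begin{lemma}\label{lem:scheme}
There is a constant $c_0\ge1$, independent of $\beta$, with the following properties.
\begin{enumerate}
\item[(a)] Any scheme of cost at most $\Theta$ satisfies $e_\beta(c_0\Theta^{1/a})\le4^{r+1}\cE_{r+1}$.
\item[(b)] If $E>0$ and $e_\beta(M')\le E(M/M')^\alpha$ for all $0<M'\le M$, then $\mathbf H(M^a,c_0E)$ holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose a basis in which each $\psi_j$ belongs to some $\Ran\Delta_l$. For such a $j$, put $m_j=\#\{i:\tau_i>2^{-l}\}$, which is zero when $l=0$. Then $\sum_jm_j^a\lesssim\sum_{l\ge1}2^l\dim G_{l-1}\le2\Theta$. On the omitted eigenfunctions we have $R_l(C)\ge1/2$.

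(b) Let $F_l$ be the spectral projection of $C$ for $(2^{-l-1},2^{-l}]$. Given $(\psi,m)$, the spaces
\[
G_l=\mathrm{span}\{\psi_j:m_j\ge1,\ \tau_{m_j}\le2^{-l}\}
\]
form a scheme of cost $\lesssim\sum_jm_j^a$. For this scheme, $\sum_l\|F_lC^{1/2}B\Pi_l\|^2$ is at most the bias in \eqref{edef}. So for each $i\ge0$ there is a scheme $(G_l^{(i)})$ of cost at most $4^{-i-1}\Theta'$ such that
\[
\sum_l\|F_lC^{1/2}B\Pi_l^{(i)}\|^2\lesssim4^{i\nu}E(M^a/\Theta')^\nu .
\]
Put $G_l=\sum_iG^{(i)}_{(l-i)_+}$. Its cost is at most $\sum_i2^{i+1}4^{-i-1}\Theta'=\Theta'$, and $\Pi_{l+i}\le\Pi_l^{(i)}$. On $\Ran F_l$ we have $R_{l+i}(C)\le2^{1-i}$. Therefore
\[
\cE_r\le\sum_{l\ge0}\sum_{i\ge0}4^{r(1-i)}\|F_lC^{1/2}B\Pi_{l+i}\|^2\lesssim E(M^a/\Theta')^\nu\sum_{i\ge0}4^{(\nu-r)i},
\]
and the series converges.
\end{proof}

\section{The Upper Bound}\label{sup:upper}

Assume (A) and $\|B\|\le b$. Consider sequences $\Theta\ge1$ and $E_0\le E\to0$ such that
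\begin{equation}\label{standing}
\mathbf H(\Theta,E_0)\text{ holds},\qquad \Theta^{1/a}/n\le2E .
\end{equation}
Fix $\delta>0$. Implied constants may depend on $\delta,\alpha,r,b$ and the constants in (A), but not on these sequences. Put $\lambda_n=\Theta^{-1}(\Theta^{1/a}/n)^{(1+a)/2}$. Then $n^a\lambda_n\to\infty$ and $\lambda_n\Theta=o(E)$.

\emph{Comparison of covariances.} Let $N(\lambda)=\tr\{C(C+\lambda)^{-1}\}\lesssim\lambda^{-1/a}$. With probability tending to one,
\begin{equation}\label{iso}
C\le4\kappa\hat C+\lambda_nI,\qquad \|\hat C\|_{\op}\le2 .
\end{equation}
The second assertion follows from $\E\|\hat C-C\|^2\lesssim1/n$.

For the first we use an argument of small-ball type (Koltchinskii and Mendelson, 2015). If $|C^{1/2}w|=1$ and $\lambda_n|w|^2\le1$, H\"older's inequality gives $\E|\ip Xw|\ge\kappa^{-1/2}$. All such $w$ satisfy $|(C+\lambda_n)^{1/2}w|^2\le2$. By symmetrization and contraction, the largest deviation of $n^{-1}\sum_i|\ip{X_i}w|$ from its mean over these $w$ has expectation at most $4\{2N(\lambda_n)/n\}^{1/2}\to0$. Thus $|Aw|^2\ge1/(4\kappa)$ for all of them, with probability tending to one. This proves \eqref{iso}.

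\emph{Noise and design fluctuations.} For integer $l$, define
\[
\omega_l=\|H_l^{1/2}\eps\|^2,\qquad
\omega_l'=\max_{p\in\{r,r+1\}}\|A\{R_l(\hat C)^p-R_l(C)^p\}B\|^2 .
\]
Let $\lambda=2^{-l}\ge\lambda_n$. We have $R_l(\hat C)-R_l(C)=(\hat C+\lambda)^{-1}(C-\hat C)R_l(C)$. Telescoping the powers and using \eqref{iso}, we obtain
\[
\omega_l\lesssim\|(C+\lambda)^{-1/2}A^*\eps\|^2,\qquad
\omega_l'\lesssim\sum_{p=1}^{r+1}\|(C+\lambda)^{-1/2}(\hat C-C)R_l(C)^pB\|^2 .
\]
By Minkowski's inequality, (A) implies $\E|TX|^4\le\kappa(\E|TX|^2)^2$ for every bounded operator $T$. Hence the two right-hand sides have expectations of order at most
\begin{equation}\label{means}
2^{l/a}/n\qquad\text{and}\qquad2^{l/a}\|C^{1/2}R_l(C)B\|^2/n .
\end{equation}
Apply Markov's inequality to their sum over $2^l\le2\Theta$, with weights $(\Theta/2^l)^{1/(2a)}$. With probability at least $1-\delta-o(1)$,
\begin{equation}\label{noise}
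\sum_{l\in\mathbb Z:\,2^l\le2\zeta\Theta}(\omega_l+\omega_l')\lesssim\zeta^{1/(2a)}E\qquad\text{for all }0<\zeta\le1 .
\end{equation}

For each $\zeta\in\{1,1/2,1/4,\dots\}$, fix a deterministic scheme of cost at most $\zeta\Theta$ from $\mathbf H(\Theta,E_0)$. There are $O(\log n)$ distinct such schemes, because a scheme of cost below one is trivial. For each of them, put $B'=B\Pi_0+\sum_{l\ge1}R_l(C)^rB\Delta_l$. Chebyshev's inequality gives $\|AB'\|^2\le2\|C^{1/2}B'\|^2\lesssim\cE_r$, except with probability $\kappa/n$. Together with \eqref{noise}, this shows that all these schemes satisfy
\begin{equation}\label{emp}
\hat\cE_r\lesssim\zeta^{-\nu}E_0+\zeta^{1/(2a)}E .
\end{equation}
Let $\Omega$ be the event on which \eqref{iso}, \eqref{noise} and \eqref{emp} hold. Its probability is at least $1-\delta-o(1)$.

\emph{Bias.} Use the scheme with index $\zeta$. For $l\ge1$, write
\[
AB\Delta_l=R_l^rAB\Delta_l+(I-R_l^r)y\Delta_l-(I-R_l^r)\eps\Delta_l .
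\]
After multiplication by $I-P_k$, the middle term has squared norm at most $4^r\sigma_{k+1}^22^l\dim G_{l-1}$, by \eqref{J}. The last term has squared norm at most $r^2\omega_l$. For $l=0$, we have $\|AB\Delta_0\|\le3^r\|R_0^rAB\Delta_0\|$. Thus, on $\Omega$, for all $k$ and all dyadic $\zeta\le1$,
\begin{equation}\label{bias}
\|(I-P_k)AB\|^2\lesssim\zeta^{-\nu}E_0+\zeta^{1/(2a)}E+\zeta\Theta\sigma_{k+1}^2 .
\end{equation}

Now let $k=k(\sigma)$, and for $i\ge0$ let $I_i=\{j:2^i\sigma<\sigma_j\le2^{i+1}\sigma\}$. If $j_0=\min I_i$, then
\[
\sum_{j\in I_i}|y_j|^2\le2\|(I-P_{j_0-1})AB\|^2+2\|P_k\eps\|^2 .
\]
Hence
\begin{equation}\label{block}
\sum_{j\in I_i}|y_j|^2\lesssim\zeta^{-\nu}E_0+\zeta^{1/(2a)}E+4^i\zeta\Theta\sigma^2+\|P_k\eps\|^2 .
\end{equation}

\begin{proposition}\label{prop:upper}
There is a constant $c_1\ge1$ such that the following holds on $\Omega$ for large $n$. If $c_1\le\sigma^2\Theta/E\le4c_1$ and $k=k(\sigma)$, then $\Theta_k\le\Theta$ and $\Rk(\hat\beta_k)\lesssim E$.
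\end{proposition}

\begin{proof}
By \eqref{Ritz} and \eqref{noise}, $\|P_k\eps\|^2\lesssim(1+\Theta_k/\Theta)E$. In \eqref{block} take $\zeta\asymp(4^ic_1)^{-1/(\nu+1)}$, divide by $4^i\sigma^2$, and sum over $i$. This gives
\[
\Theta_k/\Theta\lesssim c_1^{-1/(\nu+1)}+c_1^{-1}(1+\Theta_k/\Theta),
\]
with a constant independent of $c_1$. So $\Theta_k\le\Theta$ when $c_1$ is large.

Then \eqref{basic} and \eqref{bias} with $\zeta=1$ give $\|D_k\|^2\lesssim E$. By Theorem~\ref{th:rep}(i), $\|\hat B_k\|^2\le\Theta_k\|P_ky\|^2\lesssim\Theta$. Finally, \eqref{iso} gives
\[
\Rk(\hat\beta_k)\le4\kappa\|D_k\|^2+\lambda_n\|\hat B_k-B\|^2\lesssim E .\qedhere
\]
\end{proof}

\section{The Lower Bound}

\begin{proposition}\label{prop:lower}
Assume (A) and (B). Fix $\beta$ and positive numbers $\alpha,d,\delta$. There are constants $\varpi,c>0$ with the following property. Suppose that, along a sequence, $M_*\to\infty$, $n\sim\varpi M_*/e_*$, and
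\begin{equation}\label{record}
e_\beta(M_*)\ge e_*>0,\qquad e_\beta(M)\le d\,e_*(M_*/M)^\alpha\quad\text{for }0<M\le M_* .
\end{equation}
Then $\liminf\mathbb P(\Rk_n^*\ge c\,e_*)\ge1-\delta$ along that sequence.
\end{proposition}

\begin{proof}
We use two large constants, $\Lambda$ and $J=2^h$, which are chosen in that order. Implied constants below do not depend on them. Define $\Theta$ by
\[
c_0(4J\Theta)^{1/a}=M_* .
\]
By Lemma~\ref{lem:scheme}(b), $\mathbf H(\Theta,E_0)$ holds with $E_0=c_2J^\nu e_*$ for a constant $c_2$. Put $E=\Lambda E_0$, and define $\varpi$ by $\Theta^{1/a}/E=\varpi M_*/e_*$. Then $\Theta\to\infty$ and $\Theta^{1/a}/n\sim E\to0$, so \eqref{standing} holds.

We work on $\Omega$. Let $\sigma^2=c_1E/\Theta$ and $k_0=k(\sigma)$. We show that the iterates from $k_0$ onward fit too much noise, and that the iterates up to $k_0$ miss too much signal.

\medskip\noindent\emph{Step 1: the case $k\ge k_0$.}
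Choose a unit vector $\psi$ with $\E\ip\epsilon\psi^2>0$, and let $\lambda=c_3/\Theta$ for a constant $c_3$. By \eqref{iso} and the min-max principle, $\tr H_\lambda\gtrsim\lambda^{-1/a}$. Given the predictors, $|H_\lambda^{1/2}\eps\psi|^2$ has mean $\asymp\tr H_\lambda/n$ and variance $\lesssim\tr H_\lambda/n^2$. So, apart from an event of vanishing probability,
\[
|H_\lambda^{1/2}\eps\psi|^2\gtrsim c_3^{-1/a}E .
\]
The vector $\eta$ in \eqref{test} satisfies $|H_\lambda^{1/2}\eta|^2\le\sigma^2/\lambda=c_1E/c_3$. Since $a>1$, we can fix $c_3$ so large that these two bounds imply $|\eta-\eps\psi|^2\gtrsim E$.

On the other hand, \eqref{basic}, \eqref{bias} and \eqref{block} give, for every dyadic $\zeta\le1$,
\[
|\eta-\eps\psi|^2\lesssim\|D_{k_0}\|^2+\sum_{i\ge0}16^{-i}\sum_{j\in I_i}|y_j|^2
\lesssim\|P_{k_0}\eps\|^2+\big(\zeta^{-\nu}/\Lambda+\zeta^{1/(2a)}+\zeta\big)E .
\]
Fix $\zeta$ small and then $\Lambda$ large. It follows that
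\begin{equation}\label{late}
\|D_k\|^2\ge\|P_{k_0}\eps\|^2\gtrsim E\gtrsim e_*\qquad\text{for all }k\ge k_0 .
\end{equation}

\medskip\noindent\emph{Step 2: a scheme built from an iterate.}
Let $k\le k_0$, so that $\Theta_k\le\Theta$ by Proposition~\ref{prop:upper}. Let $(G_l^0)$ be the deterministic scheme with $\zeta=1$. Its sample error $\hat\cE_r^0$ is $\lesssim E$, by \eqref{emp}. Let $Q_l\le P_k$ be the spectral projection of $\Gamma_k$ for the eigenvalues at most $2^l/J$. Define a random scheme by
\[
G_l=G^0_{(l-h)_+}+\Ran\{y^*(P_k-Q_l)\}.
\]
Its cost is at most $2J\Theta+2J\tr\Gamma_k\le4J\Theta$. By construction,
\begin{equation}\label{kill}
\Pi_l\le\Pi^0_{(l-h)_+},\qquad P_ky\Pi_l=Q_ly\Pi_l .
\end{equation}
Let $L$ be the least integer with $2^L>J\Theta$. Then $G_L=\{0\}$.

Put $\chi_l=(R_lH_l)^{1/2}$ for $0\le l<L$, and $\chi_L=R_L^{1/2}$. For $0\le l_0\le L$,
\begin{equation}\label{LP}
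\sum_{l=0}^L\chi_l^2\lesssim I,\qquad
R_{l_0}^{2r+2}\lesssim\sum_{l=l_0}^L\chi_l^2R_l^{2r}\lesssim R_{l_0}^{2r}.
\end{equation}
The upper bounds follow by summing geometric series at each eigenvalue $\xi$ of $S$. For the lower bound, keep the one term for which $2^{-l}$ is nearest to $\xi$.

Set $T_l=\chi_lR_l^rAB\Pi^0_{(l-h)_+}$, which depends only on the predictors, and set $\mathcal T=\sum_{l=0}^L\|T_l\Pi_l\|^2$. By \eqref{kill} and \eqref{LP},
\[
\sum_{l=0}^L\|T_l\|^2\lesssim\hat\cE_r^0\lesssim E,\qquad\hat\cE_{r+1}\lesssim\mathcal T .
\]
Lemma~\ref{lem:scheme}(a) and \eqref{iso} now give
\begin{equation}\label{Tlow}
e_*\lesssim\cE_{r+1}\lesssim\hat\cE_{r+1}+\sum_{l=0}^L\omega_l'+\lambda_n\|B\|^2\lesssim\mathcal T+o_P(E).
\end{equation}
For the last step we used \eqref{means} and the fact that $\|C^{1/2}R_l(C)B\|\to0$ as $l\to\infty$. The remainder does not depend on $k$.

\medskip\noindent\emph{Step 3: an upper bound for $\mathcal T$.}
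By \eqref{basic} and \eqref{Bern},
\begin{equation}\label{four}
\begin{split}
T_l\Pi_l={}&-\chi_lR_l^rD_k\Pi_l-\int\chi_lH_zD_kU_k(z)\Pi_l\,d\mu_l(z)\\
&+\chi_lR_{l,k}^rP_ky\Pi_l+\int\chi_lH_z\eps\,U_k(z)\Pi_l\,d\mu_l(z).
\end{split}
\end{equation}
By \eqref{LP}, the squared norms of the first two terms sum over $l$ to $\lesssim\|D_k\|^2$.

For the third term, put $l'=l-h$. On $\Ran Q_l$ we have $2^{-l'}\Gamma_k\le1$, and hence $R_{l,k}\le(2/J)R_{l',k}$ there. Use \eqref{kill}, and then \eqref{Bern} at the level $l'$, to get
\[
\|R_{l,k}^rP_ky\Pi_l\|\lesssim J^{-r}\Big\{\|Q_lR_{l'}^r(AB+D_k)\Pi_l\|+\max_z\|Q_lH_z(\eps-D_k)\|\Big\},
\]
where $z$ ranges over the support of $\mu_{l'}$. By \eqref{Ritz}, $Q_l\le2H_{l'}$. Since $Q_l(\eps-D_k)=0$, we may replace $H_z$ by $H_z-I$. Thus the expression in braces is
\[
\lesssim\|H_{l'}^{1/2}R_{l'}^rAB\Pi^0_{(l')_+}\|+\|H_{l'}^{1/2}R_{l'}D_k\|+\omega_{l'}^{1/2}.
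\]
Geometric summation gives $\sum_{l'\in\mathbb Z}H_{l'}R_{l'}^2\lesssim I$ and $\sum_{l'\ge l_0}H_{l'}R_{l'}^{2r}\lesssim R_{l_0}^{2r}$. Also $R_0\ge1/3$ and $2^{l'}\le2\Theta$. So the squares of these three terms sum over $l$ to $\lesssim\hat\cE^0_r$, $\lesssim\|D_k\|^2$ and $\lesssim E$, respectively. Hence
\begin{equation}\label{third}
\sum_{l=0}^L\|\chi_lR_{l,k}^rP_ky\Pi_l\|^2\lesssim J^{-2r}\big(E+\|D_k\|^2\big).
\end{equation}

The fourth term in \eqref{four} need not be small, but it is nearly orthogonal to $T_l\Pi_l$. Let $\|\cdot\|_1$ denote the trace norm. The sum over $l$ of the inner products of the fourth term with $T_l\Pi_l$ has modulus at most $2\Xi$, where
\[
\Xi=\sum_{l=0}^L\int\|T_l^*\chi_lH_z\eps\|_1\,d|\mu_l|(z).
\]
This quantity does not depend on $k$.

Let $F$ project onto the leading $p$ eigenfunctions of the error covariance, and let $v_p$ be the sum of its remaining eigenvalues. Then
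\[
\|T_l^*\chi_lH_z\eps\|_1\le\sqrt p\,\|T_l^*\chi_lH_z\eps\|+\|T_l\|\,\|H_z\eps(I-F)\| .
\]
By independence and the Cauchy--Schwarz inequality,
\[
\E(\Xi\mid X_1,\dots,X_n)\lesssim\Big(\sum_{l=0}^L\|T_l\|^2\Big)^{1/2}\Big\{\frac{p(L+1)}n+\frac{v_p}n\sum_{l=0}^L\tr H_l\Big\}^{1/2}.
\]
On $\Omega$ we have $\tr H_l\lesssim\tr\{(C+2^{-l})^{-1}\hat C\}$, and the latter has mean $N(2^{-l})$. So, for fixed $J$, the last sum is $O_P(\Theta^{1/a})$. Also $L=O(\log\Theta)$. Letting $p\to\infty$ slowly, we obtain $\Xi=o_P(E)$ on $\Omega$.

Take the inner product of \eqref{four} with $T_l\Pi_l$ and sum over $l$. The preceding bounds give
\[
\mathcal T\lesssim\mathcal T^{1/2}\big(\|D_k\|^2+J^{-2r}E\big)^{1/2}+o_P(E).
\]
Combining this with \eqref{Tlow}, we find, simultaneously for all $k\le k_0$,
\[
e_*\lesssim\|D_k\|^2+\Lambda J^{\nu-2r}e_*+o_P(e_*).
\]
Fix $J$ so large that the middle term can be absorbed. Together with \eqref{late}, this shows that $\min_k\|D_k\|^2\gtrsim e_*$ with probability at least $1-\delta-o(1)$.

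\medskip\noindent\emph{Step 4: from sample error to risk.}
We use two standard facts about a matrix $Z$ with $n$ rows and independent standard normal entries. They follow from the Chevet--Gordon inequalities and Gaussian concentration; see Davidson and Szarek (2001). Each holds with probability tending to one. First, $\|ZT\|_{\op}\le2\sqrt n\|T\|_{\op}+\|T\|$ for a given Hilbert--Schmidt operator $T$. Second, the smallest singular value of the first $4n$ columns of $Z$ is at least $\sqrt n/2$.

For a fixed $\zeta\in(0,1)$, the first fact with $T=C^{1/2}(C+\zeta n^{-a})^{-1/2}$ gives $\hat C\lesssim\zeta^{-1/a}(C+\zeta n^{-a})$. The second gives $S\gtrsim n^{-a}I$. So, for $w\in\Ran A^*$,
\[
|Aw|^2\lesssim\zeta^{-1/a}|C^{1/2}w|^2+\zeta^{1-1/a}|Aw|^2 .
\]
For small $\zeta$, this yields $|Aw|\lesssim|C^{1/2}w|$ on $\Ran A^*$.

Let $P$ project onto $\Ran A^*$. Then $D_k=A(\hat B_k-PB)$, and \eqref{iso} gives $\|C^{1/2}(I-P)B\|^2\le\lambda_n\|B\|^2=o(e_*)$. Therefore $\|D_k\|^2\lesssim\Rk(\hat\beta_k)+o(e_*)$ for all $k$, which completes the proof.
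\end{proof}

\section{Proofs of the Theorems and Corollaries}\label{sup:last}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Take $M=n^{1/(\alpha+1)}$ and $\Theta=M^a$, and let $E=E_0$ be a sufficiently large multiple of $M/n$. Lemma~\ref{lem:scheme}(b) and Proposition~\ref{prop:upper} give the bound for $\Rk_n^*$. Since $E/\Theta$ lies between fixed powers of $n$, the grid contains an admissible threshold for the half sample. So the best candidate obeys the same bound.

Now condition on the first half of the sample. For a candidate with risk $\varrho$, subtract the average of $|\epsilon_i|^2$ from its average validation loss. The difference has mean $\varrho$ and variance $\lesssim(\varrho^2+\varrho)/n$. Put $t_n=\log^3n/n$. By Chebyshev's inequality and a union bound over the $O(\log^2n)$ candidates, every such difference lies within $(\varrho+t_n)/2$ of its mean, with probability tending to one. Then $\Rk(\tilde\beta)$ is at most three times the best candidate risk plus $2t_n$.
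\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Suppose that $M^\alpha e_\beta(M)$ is unbounded. Then there is a sequence $M_*\to\infty$ along which $M_*^\alpha e_\beta(M_*)$ tends to infinity and is at least half of $\sup_{M\le M_*}M^\alpha e_\beta(M)$. So \eqref{record} holds with $e_*=e_\beta(M_*)$ and $d=2$.

Take $\delta=1/2$ and $n=\lceil\varpi M_*/e_*\rceil$ in Proposition~\ref{prop:lower}. Since
\[
e_*n^{\alpha/(\alpha+1)}\asymp(e_*M_*^\alpha)^{1/(\alpha+1)}\to\infty,
\]
the sequence $\Rk_n^*$ is not $O_P(n^{-\alpha/(\alpha+1)})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
The doubling condition gives $\alpha>0$ such that $e_\beta(M')\lesssim e_\beta(M)(M/M')^\alpha$ whenever $M'\le M$. For a constant $t>0$, let
\[
M_n(t)=\tfrac12\sup\{M:e_\beta(M)\ge tM/n\}.
\]
Then $M_n(t)\to\infty$ and $M_n(t)=o(n)$. Monotonicity and doubling give
\[
tM_n(t)/n\le e_\beta(M_n(t))\le4c^{-2}tM_n(t)/n ,
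\]
and hence $M_n(t)/n\asymp\rho_n(\beta)$.

The upper bound follows from Lemma~\ref{lem:scheme}(b) and Proposition~\ref{prop:upper} with $\Theta=M_n(1)^a$. For the lower bound, apply Proposition~\ref{prop:lower} with $M_*=M_n(\varpi)$ and $e_*=\varpi M_*/n$. The constant $d$ in \eqref{record} does not depend on $\varpi$, so this choice is not circular.

Finally, $\rho_{\lceil n/2\rceil}(\beta)\asymp\rho_n(\beta)\gtrsim n^{-\alpha/(\alpha+1)}\gg t_n$. So both bounds also hold for $\tilde\beta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fpca}]
Every $m_j$ in \eqref{edef} is at most $M$, so $f_\beta(\lfloor M\rfloor)\le e_\beta(M)$. If $B$ has rank $q\ge1$, then also $e_\beta(M)\le f_\beta(\lfloor Mq^{-1/a}\rfloor)$. By Theorems~\ref{th:upper} and \ref{th:lower}, only the assertion about FPCA remains.

Let $\lambda=n^{-a/(\alpha+1)}$, and choose $l$ with $\lambda\le2^{-l}<2\lambda$. The FPCA estimator satisfies
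\[
A(\hat B-B)=1(S>\lambda)\eps-1(S\le\lambda)AB .
\]
Its squared norm is $\lesssim\omega_l+\omega_l'+\|AR_l(C)^rB\|^2$. When $f_\beta(m)=O(m^{-\alpha})$, dyadic summation shows that the last term has mean $O(\lambda^\nu)$. By \eqref{means}, the other two terms are $O_P(\lambda^{-1/a}/n)$. Since $\|\hat B\|^2\le\|y\|^2/\lambda$, the claim follows from \eqref{iso} with $\Theta=1/\lambda$.
\end{proof}

The remaining assertions need a lower bound for $e_\beta$. Suppose that $B^*\phi_{i_j}=b_j\psi_j$ for $j$ in a finite set $\mathcal I$, where the $i_j$ are distinct and the $\psi_j$ are orthonormal. A unit response direction with truncation level $m$ captures, from these rows, a squared norm of at most $\max\{\tau_{i_j}b_j^2:i_j\le m\}$. Therefore
\begin{equation}\label{diag}
e_\beta(M)\ge\sum_{j\in\mathcal I}\tau_{i_j}b_j^2-M^a\max_{j\in\mathcal I}\tau_{i_j}b_j^2i_j^{-a}.
\end{equation}
In Example~\ref{ex:two}, take $i_j=j$ for $N<j\le2N$. This gives $e_\beta(cN^{3/2})\gtrsim N^{-5}$ for small $c$. The choice $m_j=N$ for $j\le N$ gives $e_\beta(N^{3/2})\lesssim N^{-5}$. Hence $e_\beta(M)\asymp M^{-10/3}$ for $M\ge1$.

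\begin{proof}[Proof of Corollary \ref{cor:tensor}]
Put $\theta=2va/\alpha$, so that the threshold is $\theta=1$. Let $\beta$ lie in a ball of $\mathcal H_{u,v}$.

If $\theta>1$, take $m_j=\lfloor Nj^{-2v/\alpha}\rfloor$. Then $\sum_jm_j^a\lesssim N^a$, and the bias is $\lesssim N^{-\alpha}$. So $e_\beta(M)\lesssim M^{-\alpha}$.

If $\theta\le1$, take $m_j=\lceil N(N/j)^{2v/\alpha}\rceil$ for $j\le N$. Then $\sum_{j\le N}m_j^a$ is of order $N^{a+1}$ when $\theta<1$, and of order $N^{a+1}\log N$ when $\theta=1$. Rotate the remaining basis vectors so that the span of $N$ of them contains the functions $\sum_{j>N}b_{ij}\psi_j$, $i\le N$. Give these $N$ vectors the level $N$, and give all others the level zero. The bias is $\lesssim N^{-\alpha-2v}$. For $\theta<1$ this yields $e_\beta(M)\lesssim M^{-\alpha'}$ with $\alpha'=a(\alpha+2v)/(a+1)$. Theorem~\ref{th:upper} now gives both upper bounds.

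For the lower bounds, let $\theta\le1$ and put $i_j=m_j+N-j$ for $j\le N$. These indices are distinct, and $i_j\asymp m_j\ge N$. Let $\beta_N=\sum_{j\le N}b_j\psi_j(t)\phi_{i_j}(s)$, where $\tau_{i_j}b_j^2=d_Ni_j^a$ and $d_N$ is chosen so that $\beta_N$ has unit norm in $\mathcal H_{u,v}$. Put $M_N^a=\frac12\sum_ji_j^a$. Since $i_j^\alpha j^{2v}\asymp N^{\alpha+2v}$, we have $d_NM_N^a\asymp N^{-\alpha-2v}$.

Let $\beta=\sum_{h\ge1}2^{-h}\beta_{N_h}$, where $N_h$ grows so fast that the summands use disjoint sets of indices $i$ and $4^h=o(\log N_h)$. Then $\beta\in\mathcal H_{u,v}$, and \eqref{diag} gives
\[
e_\beta(M_{N_h})\gtrsim4^{-h}N_h^{-\alpha-2v}.
\]
If $\theta<1$, then $M^{\alpha''}e_\beta(M)$ is unbounded for every $\alpha''>\alpha'$, and $\alpha'<\alpha$. If $\theta=1$, then $M_{N_h}^\alpha e_\beta(M_{N_h})\gtrsim4^{-h}(\log N_h)^{\alpha/a}\to\infty$. Theorem~\ref{th:lower} completes the proof.
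\end{proof}

\end{document}
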